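# MOMENT OPTIMALITY IN MARKOV DECISION PROCESSES WITH RATIONAL DATA: QUASI-POLYNOMIAL BOUNDS FOR SMALL INTEREST RATES

Claude

*Autonomous unpublished manuscript*

Jaquette proved that a finite discrete time Markov decision process has a stationary policy which is moment optimal at every small enough interest rate. This theorem is made quantitative for processes with $s$ states, integer returns of at most $b$ bits, and rational transition probabilities with a common denominator of at most $b$ bits. At interest rates up to $2^{-8bsN^2}$ the first $N=(sb)^{O(\log^{10}s)}$ moments decide moment optimality, and the set of stationary moment optimal policies is constant. This set can be computed in quasi-polynomial time. Its members also maximize exponential utility in an explicit range of small risk aversion.

**1. Introduction.** This paper asks how small the interest rate must be, and how many moments must be examined, before the moment optimal policies stop changing. For the expected return the corresponding questions are well understood. Blackwell [4] showed that one stationary policy is optimal at all small interest rates, and Miller and Veinott [16] showed how to find it from finitely many Laurent coefficients. Explicit intervals of interest rates, for rational data, are given in [10], [9] and [1].

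Jaquette [11, Theorem 2] extended Blackwell's theorem to moment optimality, and in [12] gave a finite algorithm for a fixed interest rate. The proof in [11] uses the fact that a decreasing sequence of finite sets is eventually constant, so it bounds neither the number of moments nor the interval. Bounds for the expected return do not fill this gap, because ties may persist through many moments and each further moment may shorten the interval. The connection with exponential utility is studied by Jaquette [13] and by Bäuerle, Pitera and Stettner [2]. We know of no published bound on the number of moments or on the interval.

Our notation is close to that of [11]. The states are $1,\dots,s$, where $s\ge2$. State $i$ has a finite action set $A_i$, and $F=\times_iA_i$. Action $a$ in state $i$ has return $r(i,a)$ and a row vector $P(i,a)$ of transition probabilities. *We assume throughout that the returns are integers of absolute value at most $W\ge1$, and that the transition probabilities are rational with common denominator $Q$.* Rational returns can be made integral by scaling. Put $b=\lceil\log(2QW)\rceil$; logarithms are to base 2.

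The interest rate is $\rho>0$ and the discount factor is $\beta=(1+\rho)^{-1}$. If $X_t$ and $a_t$ are the state and action at time $t$, the total return is $R=\sum_{t\ge0}\beta^tr(X_t,a_t)$. A policy is *$(m)$ moment optimal* if from every initial state it lexicographically maximizes
$$(ER,\,-ER^2,\,\dots,\,(-1)^{m+1}ER^m)$$
among all randomized, history dependent policies. It is *moment optimal* if this holds for every $m$. We write $F^m(\rho)$ and $F^\infty(\rho)$ for the sets of $f\in F$ whose stationary policies $f^\infty$ have these properties. Finally, let
$$N=\left\lceil (sb)^{C\log^{10}s}\right\rceil,\qquad \rho_0=2^{-8bsN^2}, \tag{1.1}$$
where $C\ge1$ is a sufficiently large absolute constant. All constants below are effective.

We prove three theorems. The main one, Theorem 3, states that $F^\infty(\rho)=F^N(\rho)=F^N(\rho_0)$ for $0<\rho\le\rho_0$, and draws the consequences for computation and utility. It rests on Theorem 2: if two one-step transition laws into a Markov reward chain give the same first $N$ moments at every interest rate, then they give the same moments of all orders. The idea is that, modulo a prime, one high moment at a single discount factor reproduces a low mixed moment at several discount factors. Theorem 1, which is purely algebraic, shows that few discount factors are needed.

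**2. Derivatives along geometric progressions.** In this section polynomials have complex coefficients and finitely many variables $x_k$, $k\ge0$. A real number $\kappa$, called a *cut*, divides the variables into left variables ($k<\kappa$) and right variables ($k\ge\kappa$). Arrange the coefficients of a polynomial $g$ in a matrix, with rows indexed by left monomials and columns by right monomials. Each column represents a polynomial in the left variables, and the columns span the *left space* of $g$. The rows similarly span the *right space*. The *width* of $g$ is the largest rank of this matrix over all cuts.

This rank measure is due to Nisan [17]. It equals the least width of a read-once oblivious algebraic branching program for $g$ in the given variable order. Quasi-polynomial test sets for such polynomials were constructed by Forbes and Shpilka [7]. The construction closest to what we need is the additive one of Forbes, Saptharishi and Shpilka [6], whose exponent grows linearly with the degree in each variable. Here we cannot choose the test points, since discounting prescribes geometric progressions. Accordingly, for $z\ne0$ let
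$$D_z=\sum_kz^k\,\partial/\partial x_k .$$
For $g\neq0$ let $\delta(g)$ be the largest $e$ such that $D_z^eg\ne0$ for some $z$, and hence for all but finitely many $z$. We shall show that small width forces $\delta(g)$ to be nearly as large as $\deg g$. The *weight* of a monomial $x^\alpha$ is $\sum_kk\alpha_k$.

LEMMA 2.1. *Let $g\ne0$ have width at most $w$.*

(a) *Every element of a left or right space of $g$ has width at most $w$.*

(b) *$D_z^{\delta(g)}g$ has width at most $w$.*

(c) *There is a $g^*\neq0$ of width at most $w$, with $\deg g^*=\deg g$ and $\delta(g^*)\le\delta(g)$, whose monomials all have the same degree and the same weight.*

PROOF. An element of a left space is obtained by applying a linear functional to the right variables. This does not increase the rank at any cut among the left variables. The right space is treated alike, and (a) follows.

Width is not increased by translating or scaling individual variables. Since bounded rank is defined by the vanishing of minors, a bound on width also passes to coefficientwise limits. With $\delta=\delta(g)$, the polynomial $t^{-\delta}g((x_k+tz^k)_k)$ tends to $D_z^\delta g/\delta!$ as $t\to\infty$. This proves (b).

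For (c), take the terms of highest degree, and among them those of highest weight. These two operations are normalized limits of the scalings $x_k\mapsto tx_k$ and $x_k\mapsto t^kx_k$. The scalings turn $D_z$ into $tD_z$ and $D_{tz}$, so they preserve the property of being annihilated by $D_z^{\delta+1}$ for all $z$. Limits preserve it too. ∎

For an operator $L$ and a subspace $U$, write $\mathbb C[L]U=U+LU+L^2U+\cdots$. The next two lemmas bound the dimensions of such spaces from above and from below. The first uses the classical column reduction of polynomial matrices; see Forney [8].

LEMMA 2.2. *Let $L$ and $L'$ be nilpotent operators on finite dimensional spaces $H$ and $H'$. Let $g=\sum_{i=1}^\nu u_i\otimes u_i'$, where $(u_i)$ and $(u_i')$ are bases of subspaces $U\subseteq H$ and $U'\subseteq H'$. If $(L\otimes I+I\otimes L')^{\delta+1}g=0$, then*
$$\dim\mathbb C[L]U+\dim\mathbb C[L']U'\le(\delta+2)\nu .$$

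PROOF. Let $Y(t)$ and $Y'(t)$ be the polynomial matrices with columns $e^{tL}u_i$ and $e^{tL'}u_i'$. Both have rank $\nu$. Let $d$ and $d'$ be the largest degrees of their $\nu\times\nu$ minors. By hypothesis the entries of $Y(t)Y'(t)^{\mathsf T}$ have degree at most $\delta$. Its $\nu\times\nu$ minors are the products of those of $Y$ and $Y'$, so $d+d'\le\nu\delta$.

Suppose the leading coefficient vectors of the columns of $Y$ are dependent. Take a column of highest degree occurring in the dependence, and lower its degree by adding polynomial multiples of the others. This changes neither the maximal minors nor the span of the values of the columns over all $t$, which is $\mathbb C[L]U$. After finitely many such steps the leading vectors are independent. The column degrees $d_i$ then sum to $d$, and
$$\dim\mathbb C[L]U\le\sum_i(d_i+1)=d+\nu .$$
The same argument applies to $Y'$. ∎

The second lemma adapts Petridis's proof of Plünnecke's inequality [18]. A version of that proof for vector spaces was given by Lecouvey [15].

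LEMMA 2.3. *Let $U$ be a space of polynomials of finite dimension $\nu\ge1$, and let $c$ be a positive integer. There are $h_0\in U$ and $z_1,\dots,z_c$ such that $h_0$ and the polynomials*
$$h_j=D_{z_j}^{e_j}h_{j-1},\qquad e_j=\delta(h_{j-1})\qquad(1\le j\le c)$$
*are nonzero, and such that for all but finitely many $z$*
$$\prod_{j=1}^c(1+e_j)\le\nu\left(\nu^{-1}\dim\mathbb C[D_z]U\right)^c .$$

PROOF. For a finite dimensional space $V$, the dimension of $\mathbb C[D_z]V$ is the rank of a matrix depending polynomially on $z$. It therefore equals its maximum $\gamma(V)$ for all but finitely many $z$. Choose a nonzero subspace $V\subseteq U$ minimizing $\theta=\gamma(V)/\dim V$.

Let $V^*=T_1V+\cdots+T_kV$, where the $T_i$ are differential operators with constant coefficients. Put $V_i=\{v\in V:T_iv\in\sum_{l<i}T_lV\}$. Then $\dim V^*=\sum_i(\dim V-\dim V_i)$. Since $T_i$ commutes with $D_z$, it maps $\mathbb C[D_z]V_i$ into $\sum_{l<i}T_l\mathbb C[D_z]V$. By the minimality of $\theta$,
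$$\gamma(V^*)\le\sum_i(\gamma(V)-\gamma(V_i))\le\theta\dim V^* .$$
Take any nonzero $h_0\in V$. Avoiding finitely many values at each step, we can now choose $z_1,\dots,z_c$ in turn so that $h_j\ne0$ and
$$\dim\mathbb C[D_{z_1},\dots,D_{z_j}]V\le\theta^j\dim V .$$

Write $D^k=D_{z_1}^{k_1}\cdots D_{z_c}^{k_c}$. By the definition of the $e_j$, we have $D^kh_0=0$ whenever $k$ is lexicographically greater than $e$. It follows that the polynomials $D^kh_0$ with $0\le k_j\le e_j$ are independent. Indeed, if $k$ were the lexicographically least index in a linear relation among them, applying $D^{e-k}$ would give $h_c=0$. Hence $\prod_j(1+e_j)\le\theta^c\nu$. Since $\theta\le\gamma(U)/\nu$, the lemma follows. ∎

We now compare the two bounds at a suitable cut.

LEMMA 2.4. *Let $K\ge10$ and $w\ge2$ be integers, let $c=\lceil K\log w\rceil$, and let $\Lambda,J>0$. Suppose that $\deg h\le J\delta(h)$ for every $h\ne0$ of width at most $w$ whose variable indices lie in a real interval of length $2\Lambda/3$. Then every $g\ne0$ of width at most $w$ whose variable indices lie in an interval $[k_0,k_0+\Lambda]$ satisfies*
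$$\deg g\le\big((1+28/K)J+84Kc\big)\,\delta(g).$$

PROOF. By Lemma 2.1(c) we may assume that all monomials of $g$ have the same weight and the same degree $m\ge1$. Put $\delta=\delta(g)$. Then $\delta\ge1$, since $D_zg=0$ for all $z$ would make every first partial derivative vanish. Set
$$\tau=\Lambda/(3K),\qquad\Delta=c\delta\Lambda,\qquad\eta=\Delta/\tau=3Kc\delta .$$

*Step 1: choice of the cut.* For a monomial $x^\alpha$ let $\phi_\alpha(y)=\sum_k\alpha_k\max(y-k,0)$. Let $\phi$ be the maximum of $\phi_\alpha$ over the monomials of $g$. It is convex, with slopes in $[0,m]$. Consider its average slopes on $K+1$ consecutive intervals of length $\tau$, starting at $k_0+\Lambda/3$. Two adjacent slopes, say $\sigma$ on $[\kappa-\tau,\kappa]$ and $\sigma'$ on $[\kappa,\kappa+\tau]$, satisfy
$$\sigma'-\sigma\le m/K .$$
We cut at $\kappa$. The left indices and the right indices each lie in an interval of length $2\Lambda/3$.

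Call a variable $x_k$ *near* if $|k-\kappa|\le\tau/2$. Call a monomial $x^\alpha$ of $g$ *high* if $\phi_\alpha(\kappa)\ge\phi(\kappa)-\Delta$. For a high monomial, the average slope of $\phi_\alpha$ is at least $\sigma-\eta$ on the first of the two intervals and at most $\sigma'+\eta$ on the second. The degree in the left variables lies between these two average slopes. Their difference is $\sum_k\alpha_k\max(1-|k-\kappa|/\tau,0)$, which is at least half the degree in the near variables. Thus every high monomial has
$$\text{left degree}\ge\sigma-\eta,\quad\text{right degree}\ge m-\sigma'-\eta,\quad\text{near degree}\le 2m/K+4\eta. \tag{2.1}$$

*Step 2: one-sided derivatives.* Define the *distance* of a monomial $x^\alpha$ to be $\sum_k\alpha_k|k-\kappa|$. In a monomial of $g$, the left part has distance $\phi_\alpha(\kappa)$. The right part has distance $\phi_\alpha(\kappa)+\omega$, where $\omega=\sum_k\alpha_k(k-\kappa)$ is the same for all monomials of $g$. In particular, all monomials in one column of $g$ have the same distance, and likewise for a row.

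Write $D_z=L_z+L_z'$, where $L_z$ involves the left variables and $L_z'$ the right variables. We claim the following, together with the same statement for rows and $L'_z$.

(∗) *If a column $h$ of $g$ has distance $a$, then every monomial of $L_{z_1}^{e_1}\cdots L_{z_j}^{e_j}h$ has distance at least $a-j\delta\Lambda$, whatever the exponents.*

Expand each $L_z^e$ as $(D_z-L_z')^e$ and use $D_z^{\delta+1}g=0$. This expresses $L_{z_1}^{e_1}\cdots L_{z_j}^{e_j}g$ as a combination of partial derivatives of $g$, each with at most $j\delta$ differentiations in left variables. On monomials of $g$, left distance minus right distance equals $-\omega$. A left differentiation lowers this quantity by at most $\Lambda$, and a right differentiation does not lower it. Taking the coefficient of the right monomial that indexes $h$, which has distance $a+\omega$, proves (∗). The proof for rows is symmetric.

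*Step 3: the upper bound.* Let $g_y$ be the sum of the terms of $g$ with $\phi_\alpha(\kappa)\ge y$. Let $U_y$ and $U_y'$ be its left and right spaces, and $\nu(y)$ their dimension. The matrix of $g_y$ is obtained from that of $g$ by deleting whole columns, or equally by deleting whole rows. So these spaces grow as $y$ decreases, they lie in the left and right spaces of $g$, and $1\le\nu(y)\le w$ for $y\le\phi(\kappa)$. Since $(1+1/K)^c\ge w$, one of the numbers $y=\phi(\kappa)-i\delta\Lambda$, $0\le i<c$, satisfies
$$\nu(y-\delta\Lambda)\le(1+1/K)\,\nu(y).$$
Fix this $y$. All monomials of $g_y$ are high.

Let $H$ be the space of left polynomials of degree at most $m$, modulo the monomials of distance less than $y-\delta\Lambda$. Define $H'$ in the same way on the right, with threshold $y-\delta\Lambda+\omega$. The operators $L_z$ and $L_z'$ act on these quotients, and the image of $g$ in $H\otimes H'$ is $g_{y-\delta\Lambda}$. By (∗) with $j=1$, the spaces $\mathbb C[L_z]U_y$ and $\mathbb C[L_z']U_y'$ map injectively into $H$ and $H'$. Lemma 2.2, applied to the image of $g$, therefore gives for every $z$
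$$\dim\mathbb C[L_z]U_y+\dim\mathbb C[L_z']U_y'\le(\delta+2)(1+1/K)\,\nu(y). \tag{2.2}$$

*Step 4: the lower bound.* Apply Lemma 2.3 to $U_y$, noting that $D_z=L_z$ on left polynomials. The polynomial $h_0$ is a combination of columns of $g_y$. By (∗), each monomial of each $h_j$ comes from the left part of a high monomial by removing factors of total distance at most $\Delta$. At most $2\eta$ of the removed factors are not near, and (2.1) bounds the number that are near. Hence
$$\deg h_j\ge\sigma-2m/K-7\eta .$$
By Lemma 2.1 each $h_j$ has width at most $w$. The hypothesis then shows that every $e_j$ is at least $d=(\sigma-2m/K-7\eta)/J$. As $\nu(y)^{1/c}\le1+1/K$, Lemma 2.3 gives, for all but finitely many $z$,
$$\dim\mathbb C[L_z]U_y\ge(1+d)\,\nu(y)/(1+1/K).$$
The same holds on the right with $d'=(m-\sigma'-2m/K-7\eta)/J$.

Comparing with (2.2) and using $\delta\ge1$, we obtain
$$d+d'\le(1+1/K)^2(\delta+2)-2\le(1+9/K)\,\delta .$$
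On the other hand, $J(d+d')\ge(1-5/K)m-42Kc\delta$. Solving for $m$ and using $K\ge10$ proves the lemma. ∎

THEOREM 1. *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $g$ be a nonconstant homogeneous polynomial in $x_0,\dots,x_n$ whose degree and width are at most $n$. Then there are $q\le C_0\log^5n$ positive integers $e_1,\dots,e_q$, with sum $\deg g$, such that $D_{z_1}^{e_1}\cdots D_{z_q}^{e_q}g$ is a nonzero polynomial in $z_1,\dots,z_q$.*

PROOF. Let $l$ be the least integer with $n(2/3)^l<1$, and take $K=10l$ and $w=n$. An interval of length less than 1 contains at most one index, and in that case $\deg h=\delta(h)$. Applying Lemma 2.4 $l$ times gives $\deg h\le J\delta(h)$ for every nonzero $h$ in $x_0,\dots,x_n$ of width at most $n$, where
$$J=\exp(2.8)\,(1+84Kcl)=O(\log^4n).$$
Replace $g$ by $D_z^{\delta(g)}g$, with $z$ chosen to keep it nonzero, and repeat. Each step preserves homogeneity and the bound on width, and multiplies the degree by at most $1-1/J$. A nonzero constant is reached in at most $1+J\ln n$ steps. ∎

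**3. Finite determination of the moments of return.** Fix a stationary policy, with transition matrix $P$ and return vector $r$, and let $\Gamma=\operatorname{diag}(r)$. Regard $R(z)=\sum_tz^tr(X_t)$ as a power series with random integer coefficients. For a multi-index $e=(e_1,\dots,e_q)$, let $M_e(z_1,\dots,z_q)$ be the column vector with components
$$E\big[R(z_1)^{e_1}\cdots R(z_q)^{e_q}\mid X_0=i\big].$$
For $q=1$ we recover the ordinary moments $M_n(\beta)$. Order multi-indices componentwise and put $|e|=\sum_je_j$. Then $M_0=\mathbf1$, and conditioning on the first transition gives
$$(I-z^eP)M_e=\sum_{k\le e,\ k\ne e}\binom ek z^k\,\Gamma^{|e|-|k|}PM_k\qquad(e\ne0). \tag{3.1}$$
For $q=1$ this is the recursion used in [11].

LEMMA 3.1. *Let $\Phi_e=\prod_{0\ne k\le e}\det(QI-z^kQP)$. Then $\Phi_e$ and the components of $\Phi_eM_e$ are polynomials with integer coefficients and total degree at most $s\sum_{k\le e}|k|$.*

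PROOF. The assertion about $\Phi_e$ is immediate. Multiply (3.1) by $Q$ and solve by Cramer's rule. For $k\le e$ with $k\ne e$, the factors of $\Phi_k\det(QI-z^eQP)$ occur among those of $\Phi_e$. The adjugate of $QI-z^eQP$, multiplied by $z^k$, is an integer polynomial matrix of degree at most $s|e|$. The assertion follows by induction on $|e|$. ∎

In the rest of this section $u$ is a row vector such that
$$Qu\in\mathbb Z^s,\qquad u\mathbf1=0,\qquad\textstyle\sum_i|u_i|\le2. \tag{3.2}$$
The difference of any two rows $P(i,a)$ is such a vector. The coefficients of $uM_e$ lie in $\mathbb Z[1/Q]$, so they can be reduced modulo any prime not dividing $Q$.

LEMMA 3.2. *Suppose that $uM_n(\beta)$ is not identically zero for some $n$. Then there are a multi-index $e$ with $q=O(\log^5s)$ components and $1\le|e|<s$, and a prime $p=O(s^2b)$ not dividing $Q$, such that $uM_e$ is nonzero modulo $p$.*

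PROOF. For a finitely supported sequence $\alpha$ of nonnegative integers let
$$\mu_\alpha=\sum_iu_i\,E\Big[\prod_tr(X_t)^{\alpha_t}\,\Big|\,X_0=i\Big]=u\,\Gamma^{\alpha_0}P\,\Gamma^{\alpha_1}P\cdots\mathbf1 .$$
By hypothesis these numbers are not all zero. We first use a standard argument from the theory of functions of Markov chains (cf. [5]). Apply all words of length at most $k$ in $\Gamma$ and $P$ to $\mathbf1$. The spans of the resulting vectors increase strictly with $k$ until they become constant, so they are constant from $k=s-1$ on. Hence $\mu_\alpha\ne0$ for some $\alpha$ of degree $m<s$ and weight $\omega<s^2$. Also $m\ge1$, because $u\mathbf1=0$.

Let $g=\sum\mu_\alpha x^\alpha/\alpha!$, summed over all $\alpha$ of degree $m$ and weight $\omega$. This is a nonzero polynomial in $x_0,\dots,x_\omega$. At any cut, the matrix of all the numbers $\mu_\alpha/\alpha!$ has rank at most $s$, by the product formula above. The matrix of $g$ consists of at most $(m+1)(\omega+1)$ blocks of that matrix, one for each degree and weight of the left monomial. So $g$ has width at most $s^4$.

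Take $e$ from Theorem 1 with $n=s^4$. Now $\partial^mg/\partial x_{t_1}\cdots\partial x_{t_m}$ equals
$$\sum_iu_iE[r(X_{t_1})\cdots r(X_{t_m})\mid X_0=i]$$
if $t_1+\cdots+t_m=\omega$, and is zero otherwise. Thus $D_{z_1}^{e_1}\cdots D_{z_q}^{e_q}g$ is exactly the part of $uM_e$ of total degree $\omega$. Let $\psi$ be one of its nonzero coefficients. Then $Q^{\omega+1}\psi$ is an integer and $|\psi|\le2(s^2W)^m$.

The nonzero integer $Q^{\omega+2}\psi$ is a multiple of $Q$ and has $O(s^2b)$ bits. By Chebyshev's estimate, the product of the primes up to $x$ grows exponentially in $x$. Some prime $p=O(s^2b)$ therefore does not divide this integer, and this prime has the required properties. ∎

We now pass from several discount factors to one, using Kronecker's substitution and the Frobenius congruence.

THEOREM 2. *Let $u$ satisfy* (3.2), *and let $N$ be given by* (1.1). *If $uM_n(\beta)$ vanishes identically for $1\le n\le N$, then it vanishes identically for every $n$.*

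PROOF. Suppose some $uM_n$ is nonzero, and take $e$, $q$ and $p$ from Lemma 3.2. The constant term of $\Phi_e$ is a power of $Q$, so $\Phi_e\,uM_e$ is nonzero modulo $p$. By Lemma 3.1 it is a polynomial of degree at most
$$s|e|\prod_j(e_j+1)\le s^{q+2}.$$
Let $T$ be the least power of $p$ exceeding $s^{q+2}$. The substitution $z_j=\beta^{T^{j-1}}$ sends distinct monomials of this polynomial to distinct powers of $\beta$. It follows that
$$uM_e(\beta,\beta^T,\dots,\beta^{T^{q-1}})\not\equiv0\pmod p. \tag{3.3}$$

On every sample path $R$ has integer coefficients, so $R(\beta^T)\equiv R(\beta)^T\pmod p$. With $n=\sum_je_jT^{j-1}$ we therefore have
$$\prod_jR(\beta^{T^{j-1}})^{e_j}\equiv R(\beta)^n\pmod p .$$
Each coefficient depends on finitely many steps of the path, and the probabilities of finite paths lie in $\mathbb Z[1/Q]$. We may thus take expectations in the congruence, and (3.3) shows that $uM_n$ is not identically zero. But
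$$1\le n<T^q\le(ps^{q+2})^q\le N$$
if $C$ is large enough. This contradicts the hypothesis. ∎

**4. An explicit interval of moment optimality.** We return to the decision process. Given vectors $V_0=\mathbf1,V_1,V_2,\dots$, define
$$B_n(i,a)=\sum_{k=0}^n\binom nk\beta^k\,r(i,a)^{n-k}P(i,a)V_k-V_n(i). \tag{4.1}$$
Let $Y_t=\sum_{k<t}\beta^kr(X_k,a_k)$. The first lemma is a form of Jaquette's construction for a fixed interest rate [12]. We include a proof for completeness.

LEMMA 4.1. *Fix $\rho>0$ and put $A_i^0=A_i$. For $n=1,2,\dots$ in turn there is a unique $V_n$ such that*
$$\max_{a\in A_i^{n-1}}(-1)^{n+1}B_n(i,a)=0\qquad(1\le i\le s), \tag{4.2}$$
*where $A_i^n=\{a\in A_i^{n-1}:B_n(i,a)=0\}$. Moreover $F^n(\rho)=\times_iA_i^n\ne\emptyset$, and the policies in this set have first $n$ moments $V_1,\dots,V_n$.*

PROOF. Equation (4.2) is the optimality equation, in the unknown $(-1)^{n+1}V_n$, of an ordinary problem with discount factor $\beta^n$. It therefore has a unique solution. Under any policy started at $i$, the variables
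$$Z_t=\sum_{k=0}^n\binom nkY_t^{n-k}\beta^{tk}V_k(X_t)$$
begin at $V_n(i)$ and converge boundedly to $R^n$. By the binomial theorem, the conditional mean of $Z_{t+1}-Z_t$, given the history through $a_t$, is
$$\sum_{k=1}^n\binom nkY_t^{n-k}\beta^{tk}B_k(X_t,a_t).$$
If the policy almost surely uses only actions from the sets $A_j^{n-1}$, this gives
$$ER^n-V_n(i)=\sum_{t\ge0}\beta^{tn}EB_n(X_t,a_t).$$
By (4.2) and induction on $n$, a policy has first $n$ moments $V_1(i),\dots,V_n(i)$ if it almost surely uses only actions from the sets $A_j^n$, and is lexicographically worse otherwise. Since $i$ is arbitrary, the lemma follows. ∎

For $f\in F$, let $B_n^f(i,a)$ denote (4.1) when the $V_k$ are the moments $M_k(f,\beta)$ of $f^\infty$. It is the change in the $n$th moment caused by using $a$ once before following $f^\infty$. By Lemma 3.1 it is a rational function of $\beta$. We locate its zeros by the method used for the first moment in [9] and [1].

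LEMMA 4.2. *If $1\le n\le N$ and $B_n^f(i,a)$ is not identically zero, then*
$$|B_n^f(i,a)|\ge\rho^{2sN^2+1}\qquad\text{for }0<\rho\le\rho_0 .$$

PROOF. By Lemma 3.1, $h=Q\Phi_nB_n^f(i,a)$ is an integer polynomial in $\beta$ of degree at most $d=2sn^2$. The eigenvalues of a stochastic matrix lie in the closed unit disc, so $|\Phi_n|\le(2Q)^{sn}$ for complex $|\beta|\le1$. On $|\beta|=\frac12$ we have $|B_n^f(i,a)|\le2(2W)^n$, and hence $|h|\le2^{2bsn}$. By Cauchy's estimate the coefficient of $\beta^k$ in $h$ has absolute value at most $2^{k+2bsn}$.

Expand $h$ in powers of $y=1-\beta$. The coefficients are integers whose absolute values sum to at most $2\cdot4^d\,2^{2bsn}\le2^{7bsN^2}$. For $\rho\le\rho_0$ we have $\rho/2\le y\le\rho_0$, so the lowest nonzero term dominates and $|h|\ge y^d/2$. Therefore
$$|B_n^f(i,a)|\ge(\rho/2)^d\,2^{-2bsn}\ge\rho^{d+1}\ge\rho^{2sN^2+1}.\qquad∎$$

We can now prove the main result.

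THEOREM 3. *Consider a process with $s\ge2$ states, integer returns bounded by $W$ in absolute value, and transition probabilities with common denominator $Q$. Let $N$ and $\rho_0$ be given by* (1.1), *and put $G=F^N(\rho_0)$.*

(a) *$G$ is nonempty, and $F^\infty(\rho)=F^N(\rho)=G$ for all $0<\rho\le\rho_0$.*

(b) *$G$ is a product of action sets, which can be computed in a number of bit operations polynomial in $N$ and $\sum_i|A_i|$.*

(c) *If $f\in G$, $0<\rho\le\rho_0$ and $0<\lambda\le\rho^{4sN^2}$, then $f^\infty$ maximizes $E[-e^{-\lambda R}]$ among all policies, from every initial state.*

PROOF. (a) By Lemma 4.1, $G$ is nonempty. Choose $f\in G$. For each pair $(i,a)$ consider the sequence
$$(-1)^{n+1}B_n^f(i,a)\qquad(n=1,2,\dots). \tag{4.3}$$
At $\rho_0$, Lemma 4.1 shows that the first nonzero term among the first $N$ is negative, if there is one. By Lemma 4.2 and continuity, each of these $N$ terms is either identically zero or of one strict sign on $(0,\rho_0]$.

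Suppose that all $N$ terms vanish identically. Setting $\beta=0$ in the first gives $r(i,a)=r(i,f(i))$. Put $u=P(i,a)-P(i,f(i))$. Since $B_n^f(i,f(i))=0$ for every $n$, subtraction gives
$$B_n^f(i,a)=\sum_{k=1}^n\binom nk\beta^k\,r(i,a)^{n-k}\,uM_k(f,\beta).$$
These equations are triangular, so $uM_k$ vanishes identically for $k\le N$. By Theorem 2 it does so for all $k$, and the whole sequence (4.3) vanishes.

Thus on $(0,\rho_0]$ the sequence (4.3) is either zero, or its first nonzero term is negative and has an index at most $N$ which does not depend on $\rho$. Fix $\rho$ in this interval. Induction on $n$, with the uniqueness in Lemma 4.1, shows that
$$V_n=M_n(f,\beta),\qquad A_i^n=\{a:B_1^f(i,a)=\cdots=B_n^f(i,a)=0\}.$$
These sets do not depend on $\rho$ and are constant for $n\ge N$. This proves (a).

(b) Solve (4.2) at $\rho_0$ for $n=1,\dots,N$. Each equation is solved by the usual linear program for a discounted problem, with $s$ variables and at most $\sum_i|A_i|$ constraints. The vectors $V_k$ entering it are $M_k(f,\beta)$, evaluated at $\beta=(1+\rho_0)^{-1}$. By Lemma 3.1 and Cauchy's estimate, as in Lemma 4.2, these are quotients of integer polynomials whose degrees and coefficient lengths are polynomial in $N$; note that $sb\le N$. Thus all the data have polynomial length. Linear programs with rational data can be solved exactly in polynomial time [14], and (b) follows.

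(c) Let $v_\lambda(i)$ be the value of $Ee^{-\lambda R}$ under $f^\infty$ from state $i$. Then
$$e^{-\lambda r(i,a)}P(i,a)v_{\lambda\beta}-v_\lambda(i)=\sum_{k\ge1}(-\lambda)^kB_k^f(i,a)/k!. \tag{4.4}$$
If some term of this series is nonzero, the first such term has an index $n\le N$. By the proof of (a) and Lemma 4.2, it is at least $\lambda^n\rho^{2sN^2+1}/n!$. Since $|R|\le2W/\rho\le\rho^{-2}$, the later terms have total absolute value at most $4(\lambda\rho^{-2})^{n+1}/n!$. This does not exceed the first term when $\lambda\le\rho^{2sN^2+2N+4}$, which holds because $2N+4\le2sN^2$.

Hence (4.4) is nonnegative, and it remains so when $\lambda$ is replaced by $\lambda\beta^t$. Under any policy, $e^{-\lambda Y_t}v_{\lambda\beta^t}(X_t)$ is therefore a bounded submartingale. It starts at $v_\lambda(i)$ and converges to $e^{-\lambda R}$, which proves (c). ∎

The number of moments must grow at least linearly with $s$. To see this, let an initial state offer two actions with return zero. Let the next $n$ returns be uniformly distributed on $\{0,1\}^n$, conditioned on an even sum after one action and on an odd sum after the other. All later returns are zero. Recording the time, the current return and the parity still required takes at most $4n+2$ states, with $Q=2$ and $W=1$. The two moment generating functions differ by
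$$2^{1-n}\prod_{k=1}^n(1-e^{t\beta^k}).$$
So at every interest rate the first $n-1$ moments agree and the $n$th moments differ. Likewise $\log(1/\rho_0)$ must grow at least linearly with $s$, already for the expected return; see [1].

Theorem 2 can be read as a bound on the order of vanishing at $t=0$ after the substitution $y_k=e^{t\beta^k}$ in the generating function of the returns. The same substitution appears in [3], where an observation of M. Kumar about sparse polynomials is recorded and an extension to wider classes is asked for. We have not tried to minimize the exponent 10 in (1.1). We do not know whether $N$ can be taken polynomial in $s$ and $b$, or whether a quasi-polynomial bound in $s$ alone holds for arbitrary real data.
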